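# How Far Greedy Trading with Buying Rights Can Reduce Frustration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tradable buying rights are meant to move a scarce resource toward those who need it while leaving its distribution to a market. Sychrovský, Černý and Loebl propose the Greedy strategy for a repeated market with such rights. They state that it is an equilibrium and that it halves the frustration of the free market. We determine how much of this reduction survives when buyers can save money. We consider all Greedy strategies that price a right at a fixed multiple $\lambda$ of the resource, with constant supply and incomes, and with sellers who follow the Greedy pricing rule. Let $\lambda^*=0.6572\ldots$ solve $2\lambda^3+\lambda^2=1$. For every $\lambda>\lambda^*$, there are markets in which an arbitrarily small buyer gains a constant factor over a long horizon by hoarding money. This includes the original choice $\lambda=1$, which is therefore not an equilibrium, even approximately in large markets. At $\lambda=\lambda^*$, the relative long-run gain of any coalition of buyers vanishes with its size, uniformly over all markets. Within this family, the smallest fraction of the free-market frustration that withstands small buyers is thus exactly $1/(1+\lambda^*)\approx0.6034$.

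## 1 Introduction

When a vital resource is scarce, a regulator can ration the right to buy it and let these rights be traded. Poor buyers sell the rights they cannot afford to use, and return to the next round with more money. Such a scheme is only as fair as the behavior that its participants are willing to follow.

Sychrovský, Černý and Loebl [1] analyze this scheme for traders who plan over many rounds. In their Greedy strategy, buyers spend what they hold, sellers post the clearing price, and a right costs as much as a unit of the resource. They state that Greedy is a coalition-proof equilibrium for every horizon [1, Theorem 3.5], and that it asymptotically halves the frustration of the free market [1, Theorem 3.16].

The factor $1/2$ comes from the equality of the two prices. The clearing condition in [1, Eq. (6)] allows any ratio $\lambda$ between them, and raising the ratio transfers more to the poor. We ask how high it can go before Greedy stops being a reasonable prediction. Our requirement is weak: very small buyers should have very little to gain in the long run.

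The obstacle is that money paid for rights reaches its recipient one round late. A large purchase therefore disturbs later prices, and the disturbance alternates in sign. A buyer can save for a long time and then spend in every second round, meeting the low prices that his own earlier purchases created. The argument in [1] examines a buyer's deviations within one round and does not cover this behavior.

The market with buying rights originates in [2], and was studied numerically in [3]. For myopic traders, Loebl, Jedličková and Černý [4] bound the individual frustration by $1/2$ under additional assumptions. To our knowledge, [1] contains the only published analytic treatment of forward-looking traders. In many static markets, the gain from manipulation or the resulting welfare loss vanishes as traders become small [5, 6]. Here the gain need not vanish, since a small buyer can accumulate a large balance.

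Our deviation is a round trip in the sense of Huberman and Stanzl [7]. For linear price impact, such manipulation is governed by positive definiteness of the impact kernel [8]; see [9] for recent nonlinear results. Our lower bound uses this idea. For the upper bound we use a storage function, as in dissipativity theory [10]. The main difficulty is that the price impact is not a fixed kernel, because buyers switch between selling and buying rights as the price moves.

### 1.1 Organization and contributions

Section 2 recalls the model. In Section 3, we introduce Greedy with price ratio $\lambda$ and compute its frustration. Theorem 3.5 constructs the profitable deviation for every $\lambda>\lambda^*$, which refutes the equilibrium claim of [1]. Theorem 3.6 bounds the gain from every deviation of a small coalition of buyers at $\lambda=\lambda^*$. Together they give the optimal factor, stated in Theorem 3.3. Section 4 evaluates the deviation for the original Greedy strategy. Our results concern the Greedy family, and do not restrict other equilibria of the game.

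## 2 Problem Statement

We use the Repeated Market of [1], with its three divisible commodities: *Good*, *Right* and *Money*. We write $z^+=\max\{0,z\}$.

### 2.1 Single-round Market

In each Market $\tau=1,2,\dots$, the sellers offer one unit of Good in total. Buyer $b$ receives income $m_b\ge0$ and $R_b\ge0$ units of Right, where $\sum_b m_b=\sum_bR_b=1$. He holds Money $M_b^\tau$, starting from $M_b^1=m_b$. Good is scarce, so his Claim satisfies $D_b\ge R_b$.

Each buyer may offer part of his Right at a price of his choice, and declares the prices and volumes he accepts. Trading then has two stages.

1. Buyers purchase Good using the Right they kept.
2. Buyers purchase *pairs*, each consisting of a unit of Good and a unit of offered Right, until no compatible trade remains.

Cheaper offers are used first, and offers at the same price are sold at an equal rate. Money earned for Right becomes available in the next Market. Unspent Money is kept, while unused Right expires. A buyer consumes Good up to his Claim and stores the rest. His utility is his total consumption.

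### 2.2 Frustration and size

A buyer with $R_b>0$ who holds $G_b$ units of Good after a Market has *frustration* $(1-G_b/R_b)^+$. In the free market he buys $m_b$, so his frustration is $(1-m_b/R_b)^+$.

For a set $C$ of buyers, let $m_C$ and $R_C$ be their total income and Right. The *size* of $C$ is $m_C+R_C$.

## 3 Repeated Market with Buyers Who Can Save

### 3.1 Greedy strategy with a price ratio

Fix $\lambda>0$, and put $\mu=1+\lambda$ and $\alpha=\lambda/\mu$.

**Definition 3.1.** Under *$\lambda$-Greedy*, the sellers offer their new supply at the unique price $p=p_\tau$ that solves

$$\sum_b(M_b^\tau-pR_b)^+=\mu\sum_b(pR_b-M_b^\tau)^+ .\tag{1}$$

Buyer $b$ offers $(R_b-M_b^\tau/p)^+$ units of Right at price $\lambda p$. He buys as much as his Money allows, accepting prices up to $p$ for Good and $\lambda p$ for Right.

Equation (1) says that the demand for pairs equals the supply of Right. It is equivalent to $p=\sum_bM_b^\tau-\lambda\sum_b(pR_b-M_b^\tau)^+$, which is [1, Eq. (6)]. The Greedy strategy of [1] is the case $\lambda=1$. The sellers follow this rule throughout the paper.

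**Proposition 3.2.** *Let $\lambda<1$ and let all traders follow $\lambda$-Greedy. The purchases of buyer $b$ converge to $(m_b+\lambda R_b)/\mu$, and his frustration converges to $1/\mu$ times his free-market frustration.*

*Proof.* Buyer $b$ earns $d_b^\tau=\lambda(p_\tau R_b-m_b-d_b^{\tau-1})^+$ for his Right, and $p_\tau=1+\sum_b(d_b^{\tau-1}-d_b^\tau)$. A fixed point is $p=1$, $d_b=\alpha(R_b-m_b)^+$.

For $R_b>0$, put $e_b^\tau=(d_b^\tau-d_b)/R_b$ and $w_b=p_\tau-1-e_b^{\tau-1}$. Then $e_b^\tau$ lies between $0$ and $\lambda w_b$. Taking expectations and $L_2$ norms with weights $R_b$, we have $\mathbb Ew=-\mathbb Ee^\tau$. Hence

$$\|e^\tau\|^2/\lambda\le\operatorname{Cov}(w,e^\tau)\le\|e^{\tau-1}\|\,\|e^\tau\|,$$

and the process converges to the fixed point. There, $b$ buys $(m_b+\lambda R_b)/\mu$. If $m_b\ge R_b$, this is at least $R_b$. Otherwise it is below $R_b\le D_b$, so his stock vanishes and his frustration tends to $(1-m_b/R_b)/\mu$. ∎

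We call $1/\mu$ the *frustration factor*. We call $\lambda$ *stable* if for every $\varepsilon>0$ there is $\sigma_0>0$ with the following property. In every Repeated Market, no buyer of size at most $\sigma_0$ can multiply his long-run average utility by more than $1+\varepsilon$ by deviating alone from $\lambda$-Greedy. Long-run averages are taken as upper limits.

**Theorem 3.3.** *Let $\lambda^*=0.657298\ldots$ be the positive root of $2\lambda^3+\lambda^2=1$. Then $\lambda^*$ is the largest stable ratio. Hence the smallest frustration factor of a stable $\lambda$-Greedy strategy is $1/(1+\lambda^*)=0.60339\ldots$*

The two directions follow from Theorems 3.5 and 3.6.

### 3.2 Prices under a deviation

Let a coalition $C$ of size $\sigma$ behave arbitrarily, while the remaining buyers, the *outsiders*, follow $\lambda$-Greedy. Let $H_\tau$ be the coalition's Money at the start of Market $\tau$, and let $x_\tau$ be the Good it buys. Put

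$$h_\tau=1+H_\tau/\mu,\qquad s_\tau=h_\tau-h_{\tau+1}.$$

Let $d_b^\tau$ be the Money that outsider $b$ earns for Right, with $d_b^0=0$. Define the outsiders' surplus and shortfall by

$$S_\tau=\sum_{b\notin C}(m_b+d_b^{\tau-1}-p_\tau R_b)^+,\qquad N_\tau=\sum_{b\notin C}(p_\tau R_b-m_b-d_b^{\tau-1})^+ .$$

**Lemma 3.4.** *With constants depending only on $\lambda$, we have $p_\tau\ge1/\mu$, $p_{\tau+1}=O(p_\tau)$, $h_\tau=O(p_\tau)$, $s_\tau\ge-O(\sigma p_\tau)$ and $d_b^\tau\le\lambda(p_\tau R_b-m_b)^+$. Moreover,*

$$x_\tau\le\frac{s_\tau}{p_\tau}+\frac{m_C}{\mu p_\tau}+\alpha R_C.\tag{2}$$

*Up to errors $O(\sigma\max\{p_{\tau-2},p_{\tau-1},p_\tau\})$, omitting nonexistent Markets,*

$$N_\tau=S_\tau/\mu+h_\tau-1,\tag{3}$$

$$p_\tau=h_\tau+\lambda s_{\tau-1}+\alpha(S_{\tau-1}-S_\tau)\qquad(\tau\ge2).\tag{4}$$

*Proof.* The buyers' total Money $W_\tau$ satisfies $W_\tau\ge1$, $W_{\tau+1}\le W_\tau+1$ and $W_\tau/\mu\le p_\tau\le W_\tau$. This gives the first three claims. The bound on $d_b^\tau$ holds because $M_b^\tau\ge m_b$.

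The coalition's net sale of Right is at most $R_C-x_\tau$. It buys Right from outsiders at $\lambda p_\tau$ and sells to them for at most that price. Thus

$$H_{\tau+1}\le H_\tau+m_C-p_\tau x_\tau+\lambda p_\tau(R_C-x_\tau),$$

which gives (2) and the bound on $s_\tau$.

Let $S'$ and $N'$ be the surplus and shortfall computed from the outsiders' actual Money. By (1),

$$0\le S'+H_\tau-\mu N'\le\mu\sigma p_\tau .$$

An outsider is left with unspent Money only if all Right offered by outsiders is sold. In that case $\mu N'$ was spent on the corresponding pairs, out of at most $S'+H_\tau$. So outsiders leave at most $\mu\sigma p_\tau$ unspent in any Market. Consequently $S',N'$ differ from $S_\tau,N_\tau$ by $O(\sigma p_{\tau-1})$, and (3) follows.

Trades involving the coalition's Right have volume at most $\sigma$. Up to the stated error, the Money spent on pairs containing outsiders' Right is therefore $S_\tau+\mu s_\tau$. A fraction $\alpha$ of it pays for Right, so, up to the same error,

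$$\sum_{b\notin C}d_b^\tau=\alpha S_\tau+\lambda s_\tau .\tag{5}$$

Finally, $S_\tau-N_\tau=1+\sum_{b\notin C}d_b^{\tau-1}-p_\tau+O(\sigma p_\tau)$. Substituting (3) and (5) gives (4). ∎

With a constant hoard, the stationary price is about $h_\tau$. The coalition profits if it can regularly buy sufficiently far below this level.

### 3.3 Lower-bounding the frustration

**Theorem 3.5.** *For every $\lambda>\lambda^*$ there is $\varepsilon>0$ such that the following holds for all sufficiently small $\sigma>0$. There is a Repeated Market with three buyers and proportionally distributed Right in which a buyer of size $\sigma$ multiplies his utility by at least $1+\varepsilon$ by deviating from $\lambda$-Greedy, for every sufficiently long horizon.*

*Proof.* For $\theta\in(0,1)$, put $\rho=1-\theta$. The buyers have the following incomes and Right.

| Buyer | $m_b$ | $R_b$ |
|---|---|---|
| rich | $1$ | $\theta$ |
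| poor | $0$ | $\rho-\sigma$ |
| deviator | $0$ | $\sigma$ |

The Claims are $R_b/\sigma$, so every purchase is consumed.

*Parameters.* Put

$$\kappa=\frac{\alpha\theta}{1-\alpha\theta},\qquad\beta=\lambda-(1-\lambda)\kappa,\qquad\nu=\frac{\kappa\beta}{1-\kappa^2}.$$

As $\theta$ varies, $\kappa$ ranges over $(0,\lambda)$. We choose it so that $\kappa<1$ and $\nu>1/2$. For $\lambda<1$ this is possible because $\nu\to\lambda^3/(1-\lambda^2)>1/2$ as $\kappa\uparrow\lambda$. For $\lambda\ge1$, we have $\nu\to\infty$ as $\kappa\uparrow1$.

Choose $n$ with $\nu\sum_{i=0}^{n-1}(1-\kappa^{2i})>n/2$, and define

$$Q=\sum_{i=0}^{n-1}\frac{s}{1+(n-i)s-\nu(1-\kappa^{2i})s}.$$

Expanding in $s$ gives

$$Q-\ln(1+ns)=s^2\Big(\nu\sum_{i=0}^{n-1}(1-\kappa^{2i})-\frac n2\Big)+O(s^3).$$

Fix a small $s>0$ with $Q>\ln(1+ns)$. Constants below may depend on $\theta,n,s$.

*The deviation.* The deviator *saves* in a Market by offering all his Right at $\lambda p_\tau$ and buying nothing. He saves until $h_\tau\ge1+ns$. He then spends $\mu s$ in every second Market, $n$ times, using his own Right first. He saves in the Markets in between. Then he repeats the cycle.

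*Prices.* We claim that $S_\tau=1-\theta p_\tau$ throughout. This holds in the first Market, where $p_1=1/(1+\lambda\rho)$.

Suppose it holds in Market $\tau-1$. Let $\hat p$ solve (4) with $p_\tau=\hat p$, $S_\tau=1-\theta\hat p$ and no error term. Since $S_\tau\ge1-\theta p_\tau$, we get $p_\tau\le\hat p+O(\sigma)$. If $\hat p$ is below $1/\theta$ by a fixed margin, the rich buyer has a surplus bounded away from zero. Then $N_\tau>0$ by (3), so the poor buyer has no surplus, and the claim holds in Market $\tau$.

While this margin persists, (4) shows that $u_\tau=p_\tau-h_\tau$ satisfies

$$u_\tau=-\kappa u_{\tau-1}+\beta s_{\tau-1}+O(\sigma).\tag{6}$$

The initial transient $(-\kappa)^{\tau-1}u_1$ is at most $\kappa^2\rho/\theta<1/\theta-1$. All other contributions to $p_\tau-1$ tend to zero with $s$ and $\sigma$. Taking $s$ small enough therefore preserves the margin, and the induction goes through.

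*Utility.* The rich buyer's demand for Right is bounded away from zero. Equal-rate selling thus fills the deviator's offer whenever he saves, and then

$$h_{\tau+1}=h_\tau+\alpha\sigma(h_\tau+u_\tau).$$

By (6), $u_\tau$ decays geometrically to $O(\sigma)$ during a saving phase. So a cycle lasts $(1+O(\sigma))\ln(1+ns)/(\alpha\sigma)$ Markets.

When he spends, he demands no more than a Greedy buyer would, so he is served in full. By (6), his purchase number $i=0,\dots,n-1$ takes place at $u_\tau=-\nu(1-\kappa^{2i})s+O(\sigma)$. He obtains $Q+O(\sigma)$ units of Good per cycle, and his average utility is

$$(1+O(\sigma))\,\alpha\sigma\,\frac{Q}{\ln(1+ns)}.$$

If he follows $\lambda$-Greedy instead, the two buyers without income hold Money in proportion to their Right. Then $h_\tau=1+O(\sigma)$, and the same induction gives $p_\tau=1+O(\sigma)$ for large $\tau$. By (5), these two buyers hold $\alpha\rho+O(\sigma)$ together. His average utility is therefore $(1+O(\sigma))\alpha\sigma$. Any $\varepsilon<Q/\ln(1+ns)-1$ works. ∎

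**Remark 1.** The rich and the poor buyer can be split into any fixed number of equal copies, so all buyers can be made small. The deviation also needs no memory. By changing his volumes by $O(\sigma^2)$, the deviator can ensure that his Money never repeats a value. His action is then a function of his current Money, as the strategy space of [1] requires.

### 3.4 The threshold is attained

**Theorem 3.6.** *Let $\lambda=\lambda^*$. There are absolute constants $\sigma_0,c_0>0$ such that the following holds in every Repeated Market. If a coalition $C$ of buyers has size $0<\sigma\le\sigma_0$ and all other traders follow $\lambda$-Greedy, then for every strategy of $C$ and every horizon $\mathcal T$,*

$$\sum_{\tau\le\mathcal T}x_\tau\le\frac{m_C+\lambda R_C}{\mu}\,\mathcal T+\frac{c_0\,\sigma\mathcal T}{\ln(1/\sigma)}+c_0 .$$

The first term is what Greedy gives in the long run, and it is at least $\alpha\sigma\mathcal T$. A single deviating buyer thus has long-run average utility at most $\min\{D_b,(1+o(1))(m_b+\lambda R_b)/\mu\}$ as $\sigma\to0$. By Proposition 3.2, $\lambda^*$ is stable, which completes Theorem 3.3.

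*Proof.* We proceed through three lemmas about three consecutive Markets, and then sum over time. Put

$$k=\frac1{2\lambda}=0.76069\ldots,\qquad c=0.28,\qquad K=k+c .$$

For a price $p$ and a level $\ell>0$, let $u=(p-\ell)^+$ and define

$$\Gamma=\sum_{b\notin C}\min\{(pR_b-m_b)^+,uR_b\},\qquad\varphi(p,\ell)=ku^2+cu\Gamma\in[ku^2,Ku^2].$$

The quantity $\varphi$ measures what can be gained from a price that overshoots the level. Its second term accounts for sellers of Right who may turn into buyers once the price falls.

Label three consecutive Markets $0,1,2$, preceded by Market $-1$. Let $\eta\ge\sigma\max\{p_{-1},p_0,p_1,p_2\}$. Let $\ell_0\ge\ell_1\ge\ell_2>0$ be any levels with $\ell_i=h_i+O(\eta)$. Such levels exist because $s_\tau\ge-O(\sigma p_\tau)$. We write $\lesssim$ and $\approx$ for relations that hold up to an additive $O(\eta)$. Put

$$r=\ell_0-\ell_1,\quad s=\ell_1-\ell_2,\quad U=(p_0-\ell_0)^+,\quad v=\ell_1-p_1,\quad y=p_2-\ell_2,$$

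and let $\xi=U+r+s+\eta$ and $\varphi_i=\varphi(p_i,\ell_i)$.

We compare the market with a linear system. For $\theta,j\in[0,1]$ and $\rho=1-\theta$, let $V,Y,\Delta$ solve

$$\begin{aligned}V&=\alpha\theta\big(U+V-(1-\lambda)j\Delta\big),\\ Y&=\lambda s+\alpha\theta\big(Y+V-s+\lambda j\Delta\big),\\ \Delta&=U+s-Y,\end{aligned}\tag{7}$$

and put $\varphi^*=(k+c\rho)U^2+c\theta jU\min\{U,\Delta\}$.

**Lemma 3.7.**

(a) *We have $v\lesssim\lambda U$ and $y\lesssim\lambda(s+U)$.*

(b) *If $v\le0$, then $y\lesssim\max\{\lambda s,\ 0.604s+0.302(U+r)\}$.*

(c) *If $v\ge0$, there are $\theta,j$ for which $V,Y,\Delta\ge0$ and*

$$v\lesssim V,\qquad\sqrt{\varphi_2}\lesssim\sqrt{k+c\rho}\,Y,\qquad\varphi^*\le\varphi_0+O(\eta\xi),$$

$$v\lesssim\lambda(\rho p_1-s),\qquad y\lesssim\lambda\rho p_1 .$$

*Proof.* Outsiders with $R_b=0$ contribute the same amount to every $S_i$. Let $\mathcal R$ consist of the other outsiders who contribute positively to $S_1$. Let $\theta$ be their total Right, and let $\langle\cdot\rangle$ denote the average over $\mathcal R$ with weights $R_b$, or zero if $\mathcal R$ is empty. Put

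$$a_b=m_b/R_b,\qquad g_b=(\ell_0+U-a_b)^+,\qquad\chi=\langle(p_2-a_b)^+\rangle .$$

Per unit of Right, a member of $\mathcal R$ contributes at most $a_b+\lambda g_b-p_1$ to $S_1$. He contributes at least $a_b-\ell_0-U+g_b$ to $S_0$, and at least $a_b-p_2+(p_2-a_b)^+$ to $S_2$. Hence (4) gives

$$\begin{aligned}v+\lambda r&\lesssim\alpha\theta\big(U+r+v-(1-\lambda)\langle g\rangle\big),\\ y-\lambda s&\lesssim\alpha\theta\big(y+v-s+\lambda\langle g\rangle-\chi\big).\end{aligned}\tag{8}$$

For (b), note that $\lambda\langle g\rangle-\chi\le\lambda(U+r+s-y)^+$. If the second bracket in (8) is nonpositive, then $y\lesssim\lambda s$. Otherwise we replace $\theta$ by $1$. This gives $y\lesssim\lambda^2s$ or $(1+\lambda^2)y\lesssim2\lambda^2s+\lambda^2(U+r)$, and (b) follows.

Next put $g'_b=(g_b-r)^+$, $V_0=v+\lambda\langle g-g'\rangle$ and $\kappa=\alpha\theta/(1-\alpha\theta)\le\lambda$. Since $0\le\langle g-g'\rangle\le r$, the inequalities (8) imply

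$$V_0\lesssim\kappa\big(U-(1-\lambda)\langle g'\rangle\big),\qquad y\lesssim\lambda s+\kappa\big(V_0-(1-\lambda)s+\lambda\langle g'\rangle-\chi\big).\tag{9}$$

Let $\Delta_0=U+s-y$. If $\Delta_0\ge0$, then $\chi=\langle(g'-\Delta_0)^+\rangle$. If $\Delta_0<0$, then $\chi\ge\langle g'\rangle$, and (9) forces $\Delta_0\approx0$. Choose $j\in[0,1]$ with $j\Delta_0^+=\langle\min\{g',\Delta_0^+\}\rangle$. In both cases, $\langle g'\rangle\approx j\Delta_0+\chi$.

Put $e=\kappa(\lambda-\kappa(1-\lambda))\in[0,\kappa]$ and $y_0=(\lambda-\kappa(1-\lambda))s+\kappa^2U\in[0,U+s]$. Then (9) yields

$$y\lesssim y_0+ej\Delta_0-\kappa(1+\kappa)(1-\lambda)\chi .$$

The solution of (7) satisfies $Y=y_0+ej\Delta$ and $\Delta=(U+s-y_0)/(1+ej)$, so $Y,\Delta\ge0$. Subtracting, we obtain

$$y+\kappa(1-\lambda)\chi\lesssim Y,\qquad\Delta\lesssim\Delta_0,\qquad v\le V_0\lesssim V\le\kappa U.\tag{10}$$

System (7) also gives

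$$Y=\lambda s+V-\alpha\theta(1-j)\Delta,\tag{11}$$

which proves (a).

Now let $v\ge0$. Outsiders with $R_b>0$ outside $\mathcal R$ hold between $\rho-\sigma$ and $\rho$ units of Right, and they have $a_b\le p_1\le\ell_0$. On $\mathcal R$, we have $\langle\min\{g,U\}\rangle\ge j\min\{U,\Delta_0^+\}$. Thus in Market $0$ we get $\Gamma\gtrsim\rho U+\theta j\min\{U,\Delta\}$, which bounds $\varphi^*$.

If $y\le0$, then $\varphi_2=0$. Otherwise $\Gamma\le\rho y+\theta\chi$ in Market $2$, and so

$$\varphi_2\le(k+c\rho)y^2+c\theta y\chi\le(k+c\rho)\big(y+\kappa(1-\lambda)\chi\big)^2 .$$

The last step uses $(1+2\lambda c\rho)(1-\lambda)\ge c(1+\lambda\rho)$, which is linear in $\rho$ and holds at $0$ and $1$. The bound on $\varphi_2$ follows from (10).

If $V<0$, then $V\approx0$, and we lower $j$ until $V=0$. This changes $Y$ and $\Delta$ by $O(\eta)$ and preserves the bounds above.

Finally, $N_1\le\rho p_1$, so (3) gives $s+S_1/\mu\lesssim\rho p_1$. By (4), $v\lesssim\alpha S_1$ and $y\lesssim\lambda s+\alpha S_1$. These imply the last two bounds in (c). ∎

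The next lemma is where the equation for $\lambda^*$ enters.

**Lemma 3.8.** *If $V,Y,\Delta\ge0$ solve (7), then $\sqrt{\varphi^*}\ge0.74\rho(U+V)$ and*

$$E:=sV-\frac{s^2}2+(k+c\rho)Y^2\le\big(\sqrt{\varphi^*}-0.74\rho(U+V)\big)^2 .$$

*Proof.* Put $A=V/\lambda$, $I=\theta j\Delta$, $\delta=U+V$, $U_*=U-\rho\delta$ and $w=s-2V$. System (7) gives

$$U_*=A+(1-\lambda)I,\qquad Y=Y_1+\lambda\rho(s-V-Y),\qquad\text{where }Y_1=\lambda^2(s+A+I).$$

In particular $0\le A\le U_*\le U$, so $\sqrt{\varphi^*}\ge\sqrt k\,U\ge0.74\rho\delta$. From $Y^2\le Y_1^2+2Y(Y-Y_1)$ we get

$$(k+c\rho)Y^2\le kY_1^2+\rho Y\big(s-V-(1-c)Y\big)\le kY_1^2+0.3473\rho(w+V)^2 .$$

Because $2\lambda^3+\lambda^2=1$, we have the identity

$$sV-\frac{s^2}2+kY_1^2=kA^2-\frac{1-\lambda^3}2w^2+\lambda^3I\Big(s+A+\frac I2\Big).$$

We also have $kU^2=kA^2+k(1-\lambda)I\big(2A+(1-\lambda)I\big)+k\rho\delta(U+U_*)$, and

$$\lambda^3(s+A+I/2)-k(1-\lambda)\big(2A+(1-\lambda)I\big)\le0.284w^++0.154U_* .$$

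Combining these,

$$\begin{aligned}\varphi^*-E\ge{}&0.358w^2+\rho\big[k\delta(U+U_*)+cU^2-0.3473(w+V)^2\big]\\&-\theta j\big[\Delta(0.284w^++0.154U_*)-cU\min\{U,\Delta\}\big].\end{aligned}$$

Since $\sqrt{\varphi^*}\le\sqrt K\,U$ and $\rho\delta=U-U_*$, it suffices to show $\varphi^*-E\ge\rho\delta(0.9623U+0.5476U_*)$. Using $U_*\ge1.521V$, this follows from the two inequalities

$$j\big[\Delta(0.284w^++0.154U_*)-cU\min\{U,\Delta\}\big]\le0.28w^2,\tag{12}$$

$$0.3473\rho(w+V)^2\le(0.358\rho+0.078\theta)w^2+\rho\,(0.078U^2+0.122UV+0.32V^2).\tag{13}$$

*Inequality (12).* If $\Delta\le U$, the left side is at most $U(0.284w^+-0.126U)^+\le0.17w^2$. Otherwise, we may assume $j>0$. Equation (11) and the identity $\mu\lambda(2\lambda-1)=1-\lambda$ give

$$\Delta\big(1+\lambda\rho+(\lambda-(1-\lambda)^2)\theta j\big)=\mu U-(1-\lambda)U_*+(1-\lambda^2)w .$$

Hence $(1+0.539j)\Delta\le1.658U-0.342U_*+0.568w^+$. Using $U_*\le U$, we obtain

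$$(1+0.539j)\,\Delta\,(0.284w^++0.154U_*)\le0.203U^2+0.471U|w|+0.162w^2 .$$

Subtract the right side from $0.28(1+0.539j)(U^2+w^2/j)$. The difference is at least

$$0.227jU^2-0.471U|w|+0.268w^2/j,$$

which is nonnegative because $0.471^2<4\cdot0.227\cdot0.268$.

*Inequality (13).* If $\theta=0$, then $V=0$ and the claim is immediate. Otherwise put $t=\rho/\theta$. From $V\le\kappa U$ we get $U\ge(1.52+2.52t)V$. So the last bracket in (13) is at least $(0.68+0.9t+0.49t^2)V^2$. The left side is at most

$$(0.3473\rho+0.078\theta)w^2+\rho(0.3473+1.55t)V^2 .$$

It remains to note that $0.3327-0.65t+0.49t^2>0$ for all $t$. ∎

We now pass from these quadratic estimates to quantities of Good. Define

$$\zeta(z)=\frac z{1+z},\qquad\psi(z)=K\zeta(z)^2,\qquad\Psi(p,\ell)=\psi\Big(\frac{\sqrt{\varphi(p,\ell)/K}}{\ell}\Big)\in[0,K].$$

The potential $\Psi$ is nonincreasing in $\ell$. Write $\Psi_i=\Psi(p_i,\ell_i)$, and define the *loss*

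$$L_i=\ln\frac{\ell_i}{\ell_{i+1}}-\frac{\ell_i-\ell_{i+1}}{p_i}.$$

It compares spending gradually, at a price equal to the level, with spending at the price $p_i$.

**Lemma 3.9.** *Let $\pi=\min\{p_0,p_1,p_2\}$, and let $\eta/\pi$ be sufficiently small. Put $B=\Psi_0+L_0$ if $p_0\ge\ell_0$, and $B=0$ otherwise. Then*

$$\Psi_2\le B+L_1+O(\eta\xi/\pi^2).$$

*Proof.* Put $\hat U=\sqrt{\varphi_0/K}\in[0.85U,U]$ and $\Phi(z)=\ln(1+z)-\zeta(z)$. The function $\Phi(z)-\psi(0.69z)$ is zero at $0$ and nondecreasing, because $2K\cdot0.69^2<1$ and $(1+0.69z)^3\ge(1+z)^2$.

We first bound $B$. If $p_0\ge\ell_0$, then $L_0=\Phi((U+r)/\ell_1)-\Phi(U/\ell_0)$, and hence

$$B\ge\psi\big(0.69(U+r)/\ell_1\big).\tag{14}$$

Also $L_0=\int_{\ell_1}^{\ell_0}(1-\ell/p_0)\,d\ell/\ell$. For $\ell\le\ell_0$ and $\zeta=\zeta(\hat U/\ell)$,

$$-\ell\frac d{d\ell}\psi(\hat U/\ell)=2K\zeta^2(1-\zeta)\le\zeta\le1-\ell/p_0 .$$

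Integrating gives

$$B\ge\psi(\hat U/\ell_1).\tag{15}$$

Inequality (15) also holds when $p_0<\ell_0$, since then $\hat U=0$.

*Case $v\ge0$.* Put $q=1-\ell_2/p_1<1$. Then

$$-L_1=\int_{-q}^{v/p_1}\frac{z\,dz}{1+z}\le\frac{sv-s^2/2}{p_1^2}-\sum_{i\ge1}\frac{(q^+)^{i+2}}{i+2}.$$

With $u=\sqrt{\varphi_2/K}/p_1$, we have $\Psi_2=Ku^2/(1-q+u)^2$. If $u\ge q$, this is at most $Ku^2$. Otherwise it equals $K\sum_{i\ge0}(i+1)u^2(q-u)^i$. For $i\ge1$, maximizing over $u$ shows that term $i$ is at most

$$4K\,\frac{i+1}{i+2}\Big(\frac i{i+2}\Big)^i\cdot\frac{q^{i+2}}{i+2}\le\frac{q^{i+2}}{i+2}.$$

In both situations, $\Psi_2-L_1\le E_0/p_1^2$, where $E_0=sv-s^2/2+\varphi_2$.

Lemma 3.7(c) bounds $E_0$ in two ways. First, $E_0\le E+O(\eta\xi)$. Second, maximizing over $s$,

$$E_0\le\Big(\frac{\lambda^2}{4\lambda+2}+K\lambda^2\Big)(\rho p_1)^2+O(\eta\xi)\le(0.74\rho p_1)^2+O(\eta\xi).$$

By Lemma 3.8, a suitable $E'=(E_0-O(\eta\xi))^+$ therefore satisfies

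$$\sqrt{E'}\le\sqrt{\varphi^*}-0.74\rho(U+V),\qquad\sqrt{E'}\le0.74\rho p_1 .$$

Together these give $\sqrt{E'}/p_1\le\sqrt{\varphi^*}/(p_1+U+V)$. Since $p_1+V\gtrsim\ell_1\ge p_1$, we conclude that

$$\Psi_2-L_1\le\frac{\varphi_0}{(\ell_1+U)^2}+O(\eta\xi/\pi^2)\le\psi(\hat U/\ell_1)+O(\eta\xi/\pi^2).$$

Now apply (15).

*Case $v<0$.* Here $L_1\ge\Phi(s/\ell_2)$ and $\Psi_2\le\psi(y^+/\ell_2)$. Lowering $y^+$ by $O(\eta)$ changes the latter bound by $O(\eta\xi/\pi^2)$. We may thus take $y\ge0$ and treat the bounds on $y$ in Lemma 3.7(a,b) as exact.

If $y\le\lambda s$, then $\psi(y/\ell_2)\le\Phi(s/\ell_2)$ and we are done. By Lemma 3.7(a), this covers $p_0<\ell_0$.

Otherwise rescale so that $\ell_2=1$. Put $a=0.604$, $z=(U+r)/\ell_1$ and $t=0.302z$. Lemma 3.7(b) reads $y\le as+(1+s)t$, so

$$\zeta(y)\le\zeta(t)+\frac{a+t}{(1+t)^2}\cdot\frac s{1+as}\le\frac{0.438+t}{1+t}\,\zeta(0.69z)+\frac{a+t}{(1+t)^2}\sqrt{2.08\,\Phi(s)}.$$

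The bound involving $\Phi$ follows by comparing derivatives, as $1.04(1+as)^3\ge(1+s)^2$. Comparing coefficients in $t$ shows that

$$2.08K(a+t)^2\le(1+t)^2\big((1+t)^2-(0.438+t)^2\big).$$

The Cauchy–Schwarz inequality then gives $\psi(y)\le\psi(0.69z)+\Phi(s)$. Now apply (14). ∎

It remains to sum over time and control the errors. We extend the play beyond $\mathcal T$ arbitrarily.

*Choice of levels.* For $\tau\ge3$, let $P_\tau$ be the maximum of $p_i$ and $h_i$ over $\tau-2\le i\le\tau$. Lemmas 3.4 and 3.7(a) give

$$h_{\tau+1}\le h_\tau+O(\sigma P_\tau),\qquad p_{\tau+1}\le(1-\lambda)h_\tau+\lambda P_\tau+O(\sigma P_\tau).$$

Consequently,

$$P_{\tau+1}\le(1+O(\sigma))P_\tau,\qquad P_{\tau+3}\le P_\tau-(1-\lambda)(P_\tau-h_\tau)+O(\sigma P_\tau).\tag{16}$$

Put $\tilde h_\tau=h_\tau+c_1\sigma(P_\tau+P_{\tau+1}+P_{\tau+2})$. For a large enough constant $c_1$, (16) yields

$$\tilde h_{\tau+1}-\tilde h_\tau\le O(\sigma h_\tau+\sigma^2P_\tau)=O(\sigma\tilde h_\tau).$$

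Define

$$\tilde\Psi_\tau=\Psi(p_\tau,\tilde h_\tau),\qquad\tilde L_\tau=\ln\frac{\tilde h_\tau}{\tilde h_{\tau+1}}-\frac{s_\tau}{p_\tau},\qquad\omega_\tau=\sigma+\Big(\ln\frac{P_\tau}{P_{\tau+5}}\Big)^+ .$$

The sequence $\ln P_\tau$ is nonnegative, starts at $O(1)$, and rises by at most $O(\sigma)$ per step. Hence $\sum_{\tau\le\mathcal T}\omega_\tau=O(\sigma\mathcal T+1)$.

*Errors.* Consider Markets $\tau,\tau+1,\tau+2$ with $\eta=O(\sigma P_\tau)$ and

$$\ell_i=\min\{\tilde h_\tau,\dots,\tilde h_{\tau+i}\}=(1+O(\sigma))\tilde h_{\tau+i}.$$

By (16), $P_{\tau+2}-h_{\tau+2}=O(\omega_\tau P_\tau)$. Together with Lemma 3.7(a), this shows that $\xi$ and $|v|$ are $O(\omega_\tau P_\tau)$. By Lemma 3.4, $P_{\tau+5}=O(\pi)$, so $P_\tau/\pi=O(e^{\omega_\tau})$.

Suppose first that $\omega_\tau\le\frac14\ln(1/\sigma)$. Then Lemma 3.9 applies, with error $O(\sigma\omega_\tau e^{2\omega_\tau})=O(\sqrt\sigma\,\omega_\tau)$. Replacing its losses by $\tilde L$ costs no more than this, for two reasons:

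- Multiplying a level $\ell$ by $1+O(\sigma)$ changes $L_i$ by $O(\sigma(|p_i-\ell|+\sigma\ell)/p_i)$.
- We have $\tilde h_i-\tilde h_{i+1}\ge s_i-O(\sigma^2P_\tau)$ for $i=\tau,\tau+1$.

Moreover, $\tilde\Psi_\tau=\Psi_0$ and $\tilde\Psi_{\tau+2}\le\Psi_2$.

If instead $\omega_\tau>\frac14\ln(1/\sigma)$, we simply use $\tilde L_i\ge-O(1)$ and $0\le\tilde\Psi_i\le K$. Thus for every $\tau\ge3$, with $\epsilon_\tau=O(\omega_\tau/\ln(1/\sigma))$,

$$\tilde\Psi_{\tau+2}\le\tilde\Psi_\tau+\tilde L_\tau+\tilde L_{\tau+1}+\epsilon_\tau\qquad\text{or}\qquad\tilde\Psi_{\tau+2}\le\tilde L_{\tau+1}+\epsilon_\tau .$$

*Summation.* By induction on $\tau$, using $\tilde\Psi\ge0$ in the second alternative,

$$0\le\tilde\Psi_\tau\le O(1)+\sum_{i=3}^{\tau-1}\tilde L_i+\sum_{i=3}^{\tau-2}\epsilon_i .$$

The logarithms in $\tilde L_i$ telescope, and $\tilde h_\tau\ge1$. Therefore

$$\sum_{\tau\le\mathcal T}\frac{s_\tau}{p_\tau}\le O\Big(1+\frac{\sigma\mathcal T}{\ln(1/\sigma)}\Big).$$

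Finally, $1/p_{\tau+1}\le1+O(\omega_\tau)$. For $\omega_\tau\le1$, this follows from $h_{\tau+1}\ge1$ and the bound on $|v|$. For $\omega_\tau>1$, it follows from $p_{\tau+1}\ge1/\mu$. Summing (2) proves Theorem 3.6. ∎

**Remark 2.** If there is a single seller, he has no long-run gain from deviating either. His utility in [1] is revenue minus a storage cost. Under $\lambda^*$-Greedy he stores nothing and earns $\mathcal T-O(1)$, while the buyers receive only $\mathcal T$ units of Money in total. We make no claim about competition among several sellers.

## 4 A Numerical Example

We evaluate the deviation of Theorem 3.5 against the original Greedy strategy. Take $\lambda=1$, $\theta=4/5$, $n=6$ and $s=0.04$, so that $\kappa=2/3$, $\beta=1$ and $\nu=6/5$. All figures are limits as $\sigma\to0$.

While the deviator saves, the price climbs from $1$ to $1.24$. He then buys at the prices

$$1.240,\quad1.173,\quad1.121,\quad1.076,\quad1.034,\quad0.993 .$$

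No price exceeds $1.24<1/\theta$, so (6) applies throughout. We get $Q=0.21816$ and $\ln1.24=0.21511$. The deviator thus gains about $1.4\%$, however small he is.

The harm to others is much larger than his gain. During the saving phase, the poor buyer obtains $(1/p_\tau-\theta)/2$ units of Good, and the total volume sold is $1/p_\tau$. The time average of $1/p_\tau$ is $(1-1/1.24)/\ln1.24\approx0.90$. So about a tenth of the Good remains unsold, and the poor buyer's average frustration rises from $0.5$ to about $0.75$.

## 5 Conclusion

We determined how far Greedy trading can reduce frustration when supply and incomes are constant and sellers follow the Greedy pricing rule. A higher price of Right helps the poor, but it also strengthens the price oscillation caused by delayed payment. Above the ratio $\lambda^*$, an arbitrarily small buyer can exploit this oscillation in some markets. At $\lambda^*$, the relative long-run gain of small coalitions of buyers vanishes in every market. The factor $1/2$ of [1] is therefore not sustained by Greedy, and the best stable factor in this family is approximately $0.6034$.

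*Future work.* Three questions remain. First, stability is an approximate notion, and we do not know the largest ratio at which no buyer of any size has a long-run gain. Second, the rate $1/\ln(1/\sigma)$ in Theorem 3.6 arises from a crude treatment of abrupt price drops, and may be improvable. Third, the deviation relies on idle Money being counted in the price. Pricing only the Money that buyers commit to a Market may allow a higher ratio.
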